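# Exact Steady State Analysis of Stratified Smith and Nodal Best Response Dynamics Is Undecidable One Node Beyond a Quasi-Concave Hill

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Tallapragada showed that on a quasi-concave hill, the steady state of a stratified population solves a convex program. On other networks, they bounded the steady state social utility after deleting arcs that cannot carry flow. We establish limits on both results for the stratified Smith dynamics (SSD) and the nodal best response dynamics (NBRD). For each dynamics, we construct a fixed network consisting of a quasi-concave hill and one pendant node. All payoffs are strictly concave quadratics of equal curvature. Given a rational initial state, it is undecidable whether a specified arc is ever used, whether the pendant node is eventually empty, and whether the population converges to the worst Nash equilibrium. Further, when the payoff of the pendant node is large enough, every computable graph reduction leaves their upper bound too large by any prescribed amount, on infinitely many inputs where the ideal reduction makes it exact. The proofs embed general differential equations, at vanishing amplitude, in the approach to equilibrium.

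## I. Introduction

A population that climbs a strictly concave social utility appears easy to predict. When a network restricts its moves, however, there may be a continuum of equilibria, and the transient decides which one is reached. One would like to replace that transient by a finite calculation on the network and the initial state. In this paper, we study how much such a calculation can determine for SSD and NBRD.

### A. Literature Survey

Reference [1] introduces SSD, NBRD and network restricted payoff maximization (NRPM), and proves that their solutions approach the set of Nash equilibria. Its sequel [2] shows that the equilibrium is unique on a quasi-concave hill (QCH). For general networks, [2] gives sufficient conditions for an arc to be unused and for a node to be eventually empty, and derives bounds on the steady state social utility. As future work, it proposes using the dynamics to reduce the graph further and to refine the bounds.

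Undecidability is known for other game dynamics. The replicator dynamics on general matrix games is Turing complete [3], and its basin probabilities can be noncomputable [4]. Outside game theory, Lyapunov stability of polynomial vector fields is undecidable [5], and [6] simulates Turing machines by signed ReLU flows at a varying common scale. In these models, a matrix or a polynomial field is available to encode the computation. In our setting, edges are unweighted, each payoff depends only on the mass at its own node, and mass moves only toward higher payoff. Also related is water transport, in which a planner averages water levels over connected sets of nodes. There, optimal strategies have uniformly bounded length [7].

### B. Contribution

For each of SSD and NBRD, we show that adding one pendant node to a QCH can make the exact steady state questions of [2] undecidable. The network is fixed, its payoff densities are $a_i-y$ with at most four distinct values $a_i$, and the initial state is the only input. We deduce that computable graph reductions can lose an arbitrarily large amount in the upper bound of [2]. To our knowledge, no computational lower bound for these dynamics has been published.

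The new tools are two exact embedding theorems, one for quadratic systems in SSD and one for piecewise linear systems in NBRD. The second uses Smale's device of adding a large all-to-all coupling [8]. The systems that we embed are adaptations of known constructions, which we credit where they appear. We do not treat NRPM.

### C. Organization

Section II recalls the model. Section III states the main theorem and its consequences. Section IV presents the embeddings. All proofs are in the Appendix.

### D. Notation and Definitions

We write $[v]_+=\max\{v,0\}$, applied componentwise to vectors. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The neighbors of node $i$ form the set $\mathcal N^i$. We abbreviate "recursively enumerable" as r.e. Symbols introduced inside a proof are local to it.

## II. Preliminaries

A network is a finite connected simple graph with a *maximum payoff density parameter* (MPDP) $a_i$ at each node. We use the uniform water tank model of [2], in which node $i$ has payoff density $u_i(y)=a_i-y$. A state is a vector $x\ge 0$ of total mass one. Its social utility is
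$$U(x)=\sum_i\left(a_ix_i-\tfrac12x_i^2\right).$$
We call $h_i:=x_i-a_i=-u_i(x_i)$ the *level* of node $i$. A state is a Nash equilibrium if $h_i\le h_j$ whenever $x_i>0$ and $j\in\mathcal N^i$.

Both dynamics have the form $\dot x_i=\sum_{j\in\mathcal N^i}(\delta_{ji}-\delta_{ij})$. For SSD,
$$\delta_{ij}=\int_0^{x_i}[u_j(x_j)-u_i(y)]_+\,dy=\tfrac12\left([h_i-h_j]_+^2-[-a_i-h_j]_+^2\right).\tag{1}$$
Under NBRD, the mass at $i$ is reallocated optimally among $i$ and its neighbors. An empty node has no outflow. For $x_i>0$, the optimality conditions [1, Lemma 5.1] give
$$\delta_{ij}=[L_i-h_j]_+,\quad\text{where}\quad[L_i+a_i]_++\sum_{j\in\mathcal N^i}[L_i-h_j]_+=x_i.\tag{2}$$
The second equation determines $L_i$ uniquely.

**Theorem 2.1** *(Basic properties [1, Sections IV and V]).* Under SSD and NBRD, each initial state has a unique solution for $t\ge0$, and this solution approaches the set of Nash equilibria. Moreover, $\delta_{ij}=0$ if $x_i=0$ or $h_i\le h_j$. •

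Multiplying $x$ and $a$ by the same positive number preserves solutions, up to a constant change of time for SSD. We may therefore build examples with any total mass and normalize afterwards.

A network is a *QCH* if any two nodes are joined by a path along which the MPDPs form a quasi-concave sequence. On a QCH, every solution converges to the maximizer of $U$ [2, Section III].

### A. Problem Setup

Fix one of the two dynamics, and let $\overline U(x^0)=\lim_{t\to\infty}U(x(t))$ for the solution starting at $x^0$. An arc $(i,j)$ is *used* if $\delta_{ij}(x(t))>0$ for some $t$. A node $i$ is *eventually empty* if $x_i(t)\to0$.

A directed subgraph is *sound* if it contains the support of $x^0$ and every used arc. For such a subgraph, let $U_{\max}$ be the largest utility of a state obtainable from $x^0$ by moving mass along its directed paths. Decomposing the accumulated flow into paths and cycles shows that each $x(t)$ is obtainable, so $\overline U(x^0)\le U_{\max}$. The upper bound of [2] is $U_{\max}$ for one particular sound subgraph.

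A *computable graph reduction* is any algorithm that terminates on all rational inputs and returns a sound subgraph. It may depend on the dynamics, and its running time is unrestricted.

## III. Limits on Graph Reduction and Steady State Bounds

We first describe the networks that we use.

**Definition 3.1** *(Three-tier hill).* Let $F>0$ be rational. Consider a network whose MPDPs lie in $\{F,0,-F\}$, and call the corresponding nodes *deep*, *shallow* and *high*. It is a *three-tier hill* if

- the deep nodes induce a nonempty connected subgraph;
- every node has a path with nondecreasing MPDPs to a deep node.

A trajectory *settles* if it converges to mass $F$ at every deep node and zero elsewhere. •

A three-tier hill is a QCH. To join two nodes, ascend to the deep nodes, cross them, descend, and erase any loops.

**Definition 3.2** *(Probe, spilling and extension).* A *probe* of a three-tier hill $\mathcal H$ is a designated deep or shallow node $k$. A trajectory on $\mathcal H$ *spills* if, at some time with $x_k>0$, we have $h_k>0$ under SSD, or $L_k>0$ under NBRD.

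The *extension* $\mathcal H_\alpha$ has two more nodes: a node $g$ adjacent to $k$ with $a_g=0$, and a pendant node $o$ adjacent to $g$ with $a_o=\alpha$. •

Deleting $o$ from $\mathcal H_\alpha$ leaves a three-tier hill. Thus $\mathcal H_\alpha$ is a QCH with one pendant node. That node permanently records whether a spill has occurred.

**Lemma 3.3** *(Steady states of the extension).* Let $\mathcal H$ have $m$ deep nodes and $F=1/m$, and let $\alpha\ge3$. For $\mu\in[0,1]$, let $\bar x(\mu)$ put mass $\mu$ at $o$ and mass $(1-\mu)/m$ at each deep node. These states are all the Nash equilibria of $\mathcal H_\alpha$, and
$$U(\bar x(\mu))=\frac{1-\mu^2}{2m}+\alpha\mu-\frac{\mu^2}{2}\tag{3}$$
is strictly increasing in $\mu$.

Let $x^0$ be supported on $\mathcal H$. Under either dynamics, its trajectory on $\mathcal H_\alpha$ converges to some $\bar x(\mu)$. If its trajectory on $\mathcal H$ spills, then $(k,g)$ and $(g,o)$ are used and $\mu>0$. Otherwise, neither arc is used and $\mu=0$. •

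We can now state the main result.

**Theorem 3.4** *(A QCH with one pendant node recognizes any r.e. set).* Fix SSD or NBRD, and let $\mathcal K$ be an r.e. set of positive integers. There exist

- a three-tier hill $\mathcal H$ with $m$ deep nodes, $F=1/m$ and a probe $k$;
- a number $\mu_0>0$;
- a computable sequence of rational states $x^1,x^2,\dots$ on $\mathcal H$ with $x^n_k\ge\mu_0$,

such that the following hold on $\mathcal H_\alpha$, starting from $x^n$, for every $\alpha\ge3$.

1. If $n\notin\mathcal K$, then neither $(k,g)$ nor $(g,o)$ is used, the population converges to the worst Nash equilibrium $\bar x(0)$, and $\overline U(x^n)=1/(2m)$.
2. If $n\in\mathcal K$, then both arcs are used, the mass at $o$ has a positive limit, and $\overline U(x^n)>1/(2m)$. •

**Corollary 3.5** *(Limits on refinement).* In Theorem 3.4, take $\mathcal K$ to be the halting set, and fix a rational $\alpha\ge3$.

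(a) No algorithm decides, from a rational initial state on $\mathcal H_\alpha$, whether $(k,g)$ is used. The same holds for whether $o$ is eventually empty, and for whether $\overline U$ equals the least utility of a Nash equilibrium.

(b) Every algorithm that always returns a rational lower bound on $\overline U$ returns at most $1/(2m)$ for infinitely many $n$ with $\overline U(x^n)>1/(2m)$. Every algorithm that always returns a rational upper bound returns more than $1/(2m)$ for infinitely many $n$ with $\overline U(x^n)=1/(2m)$.

(c) For every computable graph reduction, there are infinitely many $n$ for which its output gives
$$U_{\max}\ge\overline U(x^n)+\alpha\mu_0-2,$$
whereas the smallest sound subgraph gives $U_{\max}=\overline U(x^n)$. •

Since $\mu_0$ does not depend on $\alpha$, the loss in (c) can be made arbitrarily large. These results are proved in Appendix A.

**Remark 3.6** *(Scope).* One added node is the minimum possible, because on a QCH the steady state does not depend on the initial state. The two dynamics use different networks, and the initial states are specially chosen. The limiting mass at $o$ can be extremely small when $n\in\mathcal K$. Hence the results do not exclude approximating $\overline U$ to a prescribed additive tolerance by other methods. •

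## IV. Computation Inside a Quasi-Concave Hill

A QCH has a unique steady state, so any computation inside it must fade away. Since spilling depends only on a sign, a fading computation is enough. We run it on top of a decaying background that fixes the directions of flow.

### A. Stratified Smith Dynamics

The flows (1) are piecewise quadratic, so we start from a quadratic system. The following lemma adapts the arguments of Richardson [9] and Laczkovich [10], together with the standard reduction of polynomial systems to quadratic ones [11].

**Lemma 4.1** *(A bounded quadratic system).* For every r.e. set $\mathcal K$ of positive integers, there are a homogeneous quadratic map $G:\mathbb R^d\to\mathbb R^d$ with rational coefficients and a computable sequence of rational vectors $z^n$ with the following property. The solution of $\dot z=G(z)$ from $z^n$ stays in $[-1,1]^d$ and has $z_1\equiv1$. Its coordinate $z_2$ is positive at some time if and only if $n\in\mathcal K$. •

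Among well-filled deep nodes, the second term of (1) vanishes and SSD is a gradient flow. At shallow nodes, that term is active, and it is enough to reproduce every such system.

**Theorem 4.2** *(Embedding in SSD).* Let $d\ge2$, and let $G:\mathbb R^d\to\mathbb R^d$ be homogeneous quadratic with rational coefficients. There are a three-tier hill, a probe $k$ and a rational affine map $\Psi$ with the following property.

For every solution $z:[0,\infty)\to[-1,1]^d$ of $\dot z=G(z)$ with $z_1\equiv1$, the SSD trajectory from $\Psi(z(0))$ settles, has $x_k(0)\ge1/2$, and satisfies
$$h_k(t)=\varrho(t)\,z_2(\tau(t)).$$
Here $\varrho$ is a positive function and $\tau$ is an increasing bijection of $[0,\infty)$. •

Both results are proved in Appendix B.

### B. Nodal Best Response Dynamics

The flows (2) are piecewise linear. We use systems in $z=(v,y)\in\mathbb R^{2d}$ of the form
$$\dot v=Ay,\qquad\dot y=[v]_+.\tag{4}$$
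The next lemma combines alternating registers, as in Branicky [12], with a stored history, as in Bennett [13] and Morita [14].

**Lemma 4.3** *(A piecewise linear system).* For every r.e. set $\mathcal K$ of positive integers, there are a rational matrix $A$ with $\|A\|\le10^{-3}$ and a computable sequence of rational vectors $z^n$ with $|z^n|\le1$ that have the following property. Along the solution of (4) from $z^n$, the coordinate $v_1$ is positive at some time if and only if $n\in\mathcal K$. •

The best response of a shallow node either vacates the node or retains part of its mass. The switch between these two cases supplies the nonlinearity in (4).

**Theorem 4.4** *(Embedding in NBRD).* Let $A$ be a rational square matrix with $\|A\|\le10^{-3}$. There are a three-tier hill, a probe $k$ and a rational affine map $\Psi$ with the following property.

For every solution of (4) with $|z(0)|\le1$, the NBRD trajectory from $\Psi(z(0))$ settles and has $x_k(0)\ge1/2$. Moreover, $L_k(t)$ has the sign of $v_1(t)$ for all $t\ge0$. •

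Both results are proved in Appendix C.

## V. Conclusion

Under SSD and NBRD, a QCH can carry out an arbitrary computation while it converges, and one pendant node can record the outcome. Consequently, the tests of [2] for unused arcs and eventually empty nodes have no decidable refinement that is both necessary and sufficient. The corresponding question for NRPM remains open, as does the question for restricted graphs such as trees.

## References

[1] N. Mandal and P. Tallapragada, "Dynamics of a stratified population of optimum seeking agents on a network – Part I: Modeling and convergence analysis," arXiv:2012.12599, 2020.

[2] N. Mandal and P. Tallapragada, "Dynamics of a stratified population of optimum seeking agents on a network – Part II: Steady state analysis," arXiv:2012.12604, 2020.

[3] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

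[4] D. Hirota, "When basin probabilities become noncomputable in replicator dynamics," arXiv:2612.02944, 2026.

[5] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[6] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766, 2026.

[7] T. Tao and B. Yang, "A uniform bound on optimal strategy length in water transport problem," arXiv:2609.30932, 2026.

[8] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, pp. 5–7, 1976.

[9] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *J. Symbolic Logic*, vol. 33, pp. 514–520, 1968.

[10] M. Laczkovich, "The removal of π from some undecidable problems involving elementary functions," *Proc. Amer. Math. Soc.*, vol. 131, pp. 2235–2240, 2003.

[11] E. H. Kerner, "Universal formats for nonlinear ordinary differential systems," *J. Math. Phys.*, vol. 22, pp. 1366–1371, 1981.

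[12] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, pp. 67–100, 1995.

[13] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Develop.*, vol. 17, pp. 525–532, 1973.

[14] K. Morita, "Universality of a reversible two-counter machine," *Theoret. Comput. Sci.*, vol. 168, pp. 303–320, 1996.

[15] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[16] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix

### A. Proof of Results on Graph Reduction and Steady State Bounds

#### 1) Proof of Lemma 3.3

We always have $h_o\le1-\alpha\le-2$ and $h_g\ge0$. So $g$ is empty at every Nash equilibrium.

At such an equilibrium, let $i$ be populated and let $j$ be a neighbor with $a_j\ge a_i$. Then $h_j\ge h_i>-a_i\ge-a_j$. Hence $j$ is populated, and so $h_j=h_i$. Thus, if any node of $\mathcal H$ is populated, then all deep nodes are, and all populated nodes of $\mathcal H$ have a common level. This level is at most $0$, because the $m$ deep nodes hold total mass at most one. A populated shallow or high node would have positive level, so there is none. The equilibrium is therefore some $\bar x(\mu)$.

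Conversely, each $\bar x(\mu)$ satisfies the equilibrium inequalities. Substitution gives (3), whose derivative is at least $\alpha-2>0$.

No mass leaves $o$, so $x_o(t)$ has a limit $\mu$. By Theorem 2.1, $x(t)\to\bar x(\mu)$.

Suppose that the trajectory on $\mathcal H$ does not spill. By (1) or (2), an empty neighbor of level $0$ receives nothing from $k$ and does not alter its other outflows. Extending the trajectory by zeros therefore gives the solution on $\mathcal H_\alpha$. Neither arc is used, and $\mu=0$.

Suppose instead that it spills. If $(k,g)$ were unused, then $g$ and $o$ would stay empty. The restriction to $\mathcal H$ would then solve the dynamics on $\mathcal H$, and so would equal the spilling trajectory. At a time of spilling, (1) or (2) gives $\delta_{kg}>0$, a contradiction.

So $(k,g)$ is used. Since empty nodes have no outflow, $x_g>0$ at some time. At that time $\delta_{go}>0$. For SSD, this follows from $h_g>-a_g>h_o$. For NBRD, it follows because $h_o$ is the smallest of the breakpoints $-a_g,h_k,h_o$ in (2). Hence $\mu>0$. ∎

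#### 2) Proof of Theorem 3.4

Combine Lemma 4.1 with Theorem 4.2 for SSD, and Lemma 4.3 with Theorem 4.4 for NBRD. This gives a fixed hill on which the trajectory from $\Psi(z^n)$ spills exactly when $n\in\mathcal K$. Each of these trajectories settles, so each has total mass $mF$.

Divide all masses and MPDPs by $mF$. This preserves spilling. Set $\mu_0=1/(2mF)$, with the original value of $F$, and apply Lemma 3.3. ∎

#### 3) Proof of Corollary 3.5

Part (a) is immediate from Theorem 3.4. For the rest, note that any decidable set differs from $\mathcal K$ in infinitely many elements.

For (b), the $n$ for which the lower bound exceeds $1/(2m)$ form a decidable subset of $\mathcal K$. Those for which the upper bound exceeds $1/(2m)$ form a decidable superset. Both claims follow.

For (c), the $n$ for which the reduction retains both $(k,g)$ and $(g,o)$ form a decidable superset of $\mathcal K$. It contains infinitely many $n\notin\mathcal K$. For these, moving mass $\mu_0$ from $k$ to $o$ gives
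$$U_{\max}\ge\alpha\mu_0-\frac1m-\frac12\ge\overline U(x^n)+\alpha\mu_0-2.$$
For the same $n$, the smallest sound subgraph lies in $\mathcal H$. There, each deep node contributes at most $1/(2m^2)$ to $U$, and each other node at most $0$. So this subgraph gives $U_{\max}\le1/(2m)=\overline U(x^n)$, and equality follows from soundness. ∎

### B. Proof of Results on Stratified Smith Dynamics

#### 1) Proof of Lemma 4.1

By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there is an integer polynomial $P$ such that $n\in\mathcal K$ if and only if $P(n,\nu)=0$ for some $\nu\in\mathbb Z^r$. Let $D\ge1$ bound its degree in $\nu$. For $\xi=(\xi_0,\dots,\xi_r)$, define the polynomial
$$\tilde P(n,\xi)=\xi_0^DP(n,\xi_1/\xi_0,\dots,\xi_r/\xi_0).$$
Choose a positive integer $c$ such that $C(n,\xi)=c(1+n^2+|\xi|^2)^c$ bounds $|\nabla_\xi\tilde P|$ on the unit ball around $\xi$. Put
$$f(n,\xi)=1-\tilde P(n,\xi)^2-(\xi_0-3)^2-4C(n,\xi)^2\sum_{j=0}^r\sin^2\xi_j.$$

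If $P(n,\nu)=0$, then $f>0$ at $\xi=\pi(1,\nu)$. Conversely, suppose $f(n,\xi)>0$. Then $\xi$ is within distance $\pi/(4C)<1/C$ of some $\pi(\nu_0,\nu)$ with integers $\nu_0,\nu_1,\dots,\nu_r$. Since $|\pi\nu_0-3|<2$, we have $\nu_0=1$. The gradient bound gives $\pi^D|P(n,\nu)|<2$, so $P(n,\nu)=0$.

Next, the curve $\xi_j(t)=t\sin(t^{2j+1})$, $t\ge0$, is dense in $\mathbb R^{r+1}$. Fix a target $\xi^*$ and a large $T=t_{-1}$. Successively choose
$$t_j\in[t_{j-1},\,t_{j-1}+2\pi T^{-2j}]\quad\text{with}\quad\xi_j(t_j)=\xi_j^*.$$
This is possible because $t^{2j+1}$ increases by at least $2\pi$ on that interval. On $[t_j,t_r]$ we have $|\dot\xi_j|=O(T^{2j+1})$, and $t_r-t_j=O(T^{-2j-2})$. Thus $\xi(t_r)=\xi^*+O(1/T)$. Hence $n\in\mathcal K$ if and only if $f(n,\xi(t))>0$ for some $t\ge0$.

Let $\zeta$ list $1/n$, $1/(1+t)$, and the sines and cosines of all $t^{2j+1}$ and $\xi_j(t)$. Its entries lie in $[-1,1]$ and are rational at $t=0$. The derivative $d\zeta/dt$ is polynomial in $(t,\zeta)$, and $f$ is polynomial in $(n,t,\zeta)$. For a large integer $e$, there are therefore integer polynomials $\Pi$ and $\hat f$, independent of $n$, with
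$$(1+t)^{-e}\frac{d\zeta}{dt}=\Pi(\zeta),\qquad(n(1+t))^{-e}f(n,\xi(t))=\hat f(\zeta).$$
Change time by $dt/d\tau=(1+t)^{-e}$, which defines a bijection of $[0,\infty)$.

Let $D'\ge1$ bound the degrees of $\Pi$ and $\hat f$. Let $z$ list all monomials in $\zeta$ of degree at most $D'$, with $z_1=1$. Include also a coordinate $z_2$, a positive rational multiple of $\hat f$ small enough that $|z_2|\le1$. Each $dz_p/d\tau$ is a polynomial in $\zeta$ of degree at most $2D'$, and hence a rational quadratic form in $z$. ∎

#### 2) Proof of Theorem 4.2

We first build a weighted network, whose nodes we call *classes*. Step 4 removes the weights.

*Step 1: Levels and target equations.* Let $\Lambda=\{-1,0,1\}^d$. There are five *layers* $S,D,E,Z,N$, each with one class for every $\ell\in\Lambda$. Their *bases* are $\beta=2,2,1,0,-1$, respectively. There are also four *rails*, each a single class with $\ell=0$, whose bases are $3,4,-3,-4$. Layer $S$ is shallow, all other classes are deep, and $F=5$.

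We consider levels
$$h_i=\beta_iB+\ell_i\cdot\sigma,\qquad0<B\le1,\qquad\sum_p|\sigma_p|\le B/4.\tag{5}$$
Classes with different bases are then ordered by their bases. We never join classes with equal bases, and we never join $S$ to $Z$. By (1), twice the flow from an upper class $i$ to a lower class $j$ is
$$\varphi_{ij}=\begin{cases}(h_i-h_j)^2-h_j^2,&i\in S\text{ and }\beta_j<0,\\(h_i-h_j)^2,&\text{otherwise.}\end{cases}$$
Given weights $w_i>0$ and symmetric conductances $c_{ij}\ge0$, consider
$$w_i\dot h_i=\sum_{j\text{ above }i}c_{ij}\varphi_{ji}-\sum_{j\text{ below }i}c_{ij}\varphi_{ij}.\tag{6}$$

Let $s(\sigma)=\frac23|\sigma|^2$, which is the mean of $(\ell\cdot\sigma)^2$ over $\Lambda$. Let $\tilde G(\sigma)=G(\sigma)-\sigma_1\sigma$. We shall choose rational weights, conductances and $q,\varepsilon>0$ so that (5) solves (6) whenever
$$\dot B=-B^2-qs(\sigma),\qquad\dot\sigma=-B\sigma+\varepsilon\tilde G(\sigma).\tag{7}$$
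That is, the right side of (6) must equal the quadratic form
$$w_i\left(-Bh_i-\beta_iqs+\varepsilon\,\ell_i\cdot\tilde G\right).\tag{8}$$

*Step 2: The case $\varepsilon=0$.* A layer $X$ of weight $w_X$ gives weight $w_X/|X|$ to each class. A *link of strength $c$* between layers or rails $X$ and $Y$ gives conductance $c/(|X||Y|)$ to each pair of their classes. We multiply the equation of each class of $X$ by $|X|$. Its weight then becomes $w_X$, and each link contributes $\pm c$ times the mean of $\varphi$ over $Y$.

For a class of level $h$, this mean is $(h-\beta_YB)^2+s$ if $Y$ is a layer, and $(h-\beta_YB)^2$ if $Y$ is a rail. The only exceptions that we need are the following.

| Link | Mean seen from $S$ | Mean seen from the lower end |
|---|---|---|
| $S$ to $N$ | $h^2+2Bh$ | $4B^2-4Bh+s$ |
| $S$ to rail $-3$ | $h^2+6Bh$ | $16B^2+s$ |

Let $W$ be a large integer and $q<1/36$ a small positive rational. Set
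$$w_S=w_D=w_Z=1,\qquad w_E=W,\qquad w_N=W+5.$$
Add links between the layers with the following strengths.

| $S$–$E$ | $S$–$N$ | $D$–$E$ | $D$–$N$ | $E$–$Z$ | $Z$–$N$ |
|---|---|---|---|---|---|
| $2q$ | $q$ | $q$ | $q$ | $(W+3)q$ | $(W+3)q$ |

The coefficients of $s$ at $S,D,E,Z,N$ are $-2q,\,-2q,\,-Wq,\,0,\,(W+5)q$. These equal $-w_X\beta_Xq$, as (8) requires. At each layer, it remains to make the other terms sum to $-w_XBh$.

Link $S$ to rail $3$ with strength $(1+20q)/12$, and to rail $-3$ with strength $(1-16q)/12$. Also add conductance $(\frac34+13q)/|\Lambda|$ between the classes of $S$ and $E$ that have the same $\ell$. On these pairs $\varphi=B^2$. The equation at $S$ now holds, because
$$\tfrac{1+20q}{12}(h-3B)^2-\tfrac{1-16q}{12}(h^2+6Bh)-2q(h-B)^2-q(h^2+2Bh)-\left(\tfrac34+13q\right)B^2=-Bh.$$

Now let $X\in\{D,E,Z,N\}$. The terms so far other than the $s$ term, divided by $w_X$, form a quadratic form $f_X(h,B)$. It is the same for all classes of $X$, and its coefficients are $O(Wq+1/W)$. Links to the four rails contribute the forms
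$$(h-3B)^2,\quad(h-4B)^2,\quad-(h+3B)^2,\quad-(h+4B)^2.$$
These span the quadratic forms in $(h,B)$, and their sum is $-28Bh$. So every rational form close enough to $-Bh$ is a combination of them with strictly positive rational coefficients. Choose $W$ large, and then $q$ small, so that this applies to every $-Bh-f_X$. Link $X$ to the rails with $w_X$ times these coefficients. All layer equations now hold.

A rail of base $\beta$ has net inflow $-\operatorname{sgn}(\beta)(cs+c'B^2)$. Here $c>0$ is its total link strength and $c'\le36c$. Give it weight $c/(q|\beta|)$. The term still missing from its equation is
$$-\operatorname{sgn}(\beta)\,e_\beta B^2,\qquad\text{where }e_\beta=c/q-c'>0.$$
The existing net inflows in (6) sum to zero over all classes. The required forms (8) sum to $-(\sum_iw_i\beta_i)(B^2+qs)$. The latter expression is therefore the sum of the missing terms, which is a multiple of $B^2$. So it vanishes, and $e_3+e_4=e_{-3}+e_{-4}=:e$.

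Join each upper rail $\beta$ to each lower rail $\beta'$ with conductance $e_\beta e_{\beta'}/(e(\beta-\beta')^2)$. This supplies exactly the missing terms.

*Step 3: Arbitrary perturbations.* Keep the edges of positive conductance from Step 2. Consider the linear map that sends *signed* conductances on these edges to the tuple of right sides of (6). We claim that its range contains every tuple of quadratic forms in $(B,\sigma)$ with zero sum.

Let $\Theta_i$ be linear functionals on quadratic forms such that $(\Theta_i-\Theta_j)(\varphi_{ij})=0$ on every edge. By duality, it suffices to show that all $\Theta_i$ are equal. We use the following fact.

$(*)$ Let $b\ne0$ and $y\in\mathbb R^d$. A functional that vanishes on $(bB+(y+\ell)\cdot\sigma)^2$ for all $\ell\in\Lambda$ is zero.

Indeed, its value is a polynomial of degree at most two in $\ell$ that vanishes on $\Lambda$. It therefore vanishes for all $\ell\in\mathbb R^d$, and the corresponding squares span all quadratic forms.

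Let $i\in S$ and $i'\in D$ have the same $\ell$. For every $j\in E$, we have $\varphi_{ij}=\varphi_{i'j}=(h_i-h_j)^2$. By $(*)$, $\Theta_i=\Theta_{i'}$.

For $j\in N$, we have $\varphi_{i'j}-\varphi_{ij}=h_j^2$. Hence $\Theta_{i'}(h_j^2)=\Theta_j(h_j^2)$, and this value does not depend on $i'$. By $(*)$, all classes of $S\cup D$ have the same functional $\Theta$.

Each class of $E$ or $N$, and each rail, is joined to all of $D$. By $(*)$, its functional is also $\Theta$. Finally, each class of $Z$ is joined to all of $E$, so the same holds there. This proves the claim.

The tuple $(w_i\,\ell_i\cdot\tilde G)_i$ has zero sum, since $\Lambda=-\Lambda$. It is thus produced by signed conductances, which may be taken rational. Add $\varepsilon$ times these to the conductances of Step 2, with $\varepsilon>0$ rational and small enough to keep them positive. This gives (8).

*Step 4: Removing the weights.* Choose a positive integer $J$ such that all $m_{ij}=Jc_{ij}/w_i$ are integers. Then choose $J'$ such that all $n_i=J'w_i$ are integers exceeding every $m_{jl}$.

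Replace class $i$ by $n_i$ nodes. Since $n_im_{ij}=n_jm_{ji}$, we can join classes $i$ and $j$ by a simple bipartite graph with degrees $m_{ij}$ and $m_{ji}$. Explicitly, for $0\le p<n_im_{ij}$, join node $\lfloor p/m_{ij}\rfloor$ of class $i$ to node $p\bmod n_j$ of class $j$. Also join the nodes within each class by a path.

The result is a three-tier hill. When levels are constant on each class, the added paths carry no flow, and SSD is (6) sped up by the factor $J/2$. This constant can be absorbed in $\tau$. Let the probe be a node of $Z$ whose $\ell$ is the second unit vector, so that $h_k=\sigma_2$.

*Step 5: The whole trajectory is simulated.* Given $z(\tau)$, define $r$, $B$ and $t$ as functions of $\tau$ by
$$\frac{dr}{d\tau}=r\left(\frac q\varepsilon\,r\,s(z)-1\right),\qquad\frac{dB}{d\tau}=-\frac{B\,(1+qr^2s(z))}{\varepsilon r},\qquad\frac{dt}{d\tau}=\frac1{\varepsilon Br}.$$
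The initial values are $r(0)=\min\{\varepsilon,1/4\}/d$, $B(0)=1$ and $t(0)=0$.

Since $s(z)<d$, both $r$ and $B$ exist for all $\tau\ge0$ and are positive and decreasing. Hence $\tau\mapsto t$ is an increasing bijection of $[0,\infty)$.

Put $\sigma=Brz$. Then (5) holds, $\sigma_1=Br$, and $\dot B=-B^2-qs(\sigma)$. Also
$$\dot\sigma=\left(-B-qBr^2s(z)\right)\sigma+\left(qBr^2s(z)-\varepsilon Br\right)\sigma+\varepsilon G(\sigma)=-B\sigma+\varepsilon\tilde G(\sigma).$$
So (7) holds. Since $\dot B\le-B^2$, all levels tend to zero and the trajectory settles. Finally, $h_k=Brz_2$, we have $x_k(0)\ge F-1/4$, and the initial state is a rational affine function of $z(0)$. ∎

### C. Proof of Results on Nodal Best Response Dynamics

#### 1) Proof of Lemma 4.3

By [16], there is a counter machine that, started with counters $(n,0,\dots,0)$, halts exactly when $n\in\mathcal K$. Each nonhalting state tests one counter for zero. According to the outcome, it adds a fixed integer vector to the counters and moves to a fixed state. Counters stay nonnegative. We may assume that there is one halting state and that it is not the initial state.

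*Step 1: Making the last step recognizable.* Add counters $H$ and $T$, initially zero. If the transitions entering a state $q$ are numbered $1,\dots,r$, add states $A_1,\dots,A_r,B_1,\dots,B_r$ for $q$. Redirect transition $i$ to $A_i$, and use the following rules.

- At $A_i$: if $H>0$, decrement $H$, increment $T$ and stay. Otherwise go to $B_i$.
- At $B_i$ with $i<r$: increment $H$ and go to $B_{i+1}$.
- At $B_r$: if $T>0$, decrement $T$, increment $H$ and go to $B_1$. Otherwise go to $q$.

Each detour ends at $q$ with $T=0$, so halting is unaffected. The last transition taken is determined at $A_i$ by whether $T=0$, and at $B_i$ by whether $H=0$. At an original state, there is at most one possibility.

Let $C_j$ be the configuration after $j$ steps, written as the indicator vector of the state followed by the counters. For $j\ge1$ with $C_j$ nonhalting, each of $C_{j+1}-C_j$ and $C_j-C_{j-1}$ is determined by the state of $C_j$ and one zero test.

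The condition "the state is $q$" says that the sum of the other state coordinates vanishes. Adding a counter to this sum expresses "the state is $q$ and that counter is zero." Hence there are finitely many linear forms $\gamma$ with coefficients in $\{0,1\}$, and integer vectors $b_\gamma$, such that
$$C_{j+1}-C_{j-1}=\sum_{\gamma:\ \gamma(C_j)=0}b_\gamma.\tag{9}$$

*Step 2: A second order system.* Let $s=\sin t$, $c_1=\cos t$ and $c_3=\cos3t$. Each solves a linear second order equation with integer data. Put
$$\psi=\tfrac9{16}(c_1-c_3)=\tfrac94\sin^2t\cos t,$$
so that $|\psi|\le2|s|$. Define registers $X$ and $Y$ by
$$\ddot X=\sum_\gamma b_\gamma\left([2s+\psi-4\gamma(Y)]_+-[2s-4\gamma(Y)]_+\right),$$
$$\ddot Y=\sum_\gamma b_\gamma\left([-2s-\psi-4\gamma(X)]_+-[-2s-4\gamma(X)]_+\right).$$
They start at rest from $X=C_0$ and $Y=C_1$. If $C_1$ is nonhalting, we claim that on $[0,\pi]$ the solution is
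$$Y=C_1,\qquad X(t)=C_0+(C_2-C_0)\int_0^t\tfrac34\sin^3\theta\,d\theta.$$
The integral increases from $0$ to $1$, so $X\ge0$ and every term of $\ddot Y$ vanishes. The coefficient of $b_\gamma$ in $\ddot X$ is $\psi$ if $\gamma(C_1)=0$, and is $0$ if $\gamma(C_1)\ge1$. The claim follows from (9) and uniqueness of solutions.

Both $s$ and $\psi$ change sign under $t\mapsto t+\pi$, so the registers then exchange roles. By induction, during $[(j-1)\pi,j\pi]$ one register holds $C_j$ while the other moves along the segment from $C_{j-1}$ to $C_{j+1}$. This continues as long as $C_j$ is nonhalting. Thus the sum of the halting coordinates of $X$ and $Y$ is identically zero if $n\notin\mathcal K$, and is positive at some time if $n\in\mathcal K$.

*Step 3: Normal form.* Let $\xi=(s,c_1,c_3,X,Y)$. Write $-s=[-s]_+-[s]_+$, and treat $c_1$ and $c_3$ likewise. The system becomes $\ddot\xi=M_1[M_2\xi]_+$ with rational matrices. Insert the sum of the halting coordinates as the first row of $M_2$, with a corresponding zero column in $M_1$.

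The vector $\dot\xi(0)$ is the column of $M_1$ that multiplies $[-s]_+$. So $\dot\xi(0)=M_1y(0)$ for a coordinate vector $y(0)$. Put $v=M_2\xi$ and $\dot y=[v]_+$. Then $\dot\xi=M_1y$, and (4) holds with $A=M_1M_2$.

For rational $\eta>0$, the pair $(v(\eta t),\,y(\eta t)/\eta)$ solves (4) with matrix $\eta^2A$. So we may arrange $\|A\|\le10^{-3}$. By positive homogeneity, we may scale each initial vector by a positive rational to have norm at most one. ∎

#### 2) Proof of Theorem 4.4

Let $\rho(t)=e^{-t/2}$. We build classes of identical nodes with levels
$$h_i=\beta_i\rho+\ell_i(z),$$
where the $\ell_i$ are rational linear forms in $z=(v,y)$. We shall make these levels solve NBRD whenever
$$\dot z=(Ay,[v]_+)-\lambda z\tag{10}$$
and $|z|\le\kappa\rho$. The constants $\lambda\ge2$ and $\kappa>0$ are chosen below.

*Step 1: Classes.* Put $r=60A^Tv-4v$. Then
$$3|v|^2+|r|^2+|v+r|^2\le(3+4.06^2+3.06^2)|v|^2\le29|v|^2.$$
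A positive definite rational quadratic form is a finite sum of squares of rational linear forms: diagonalize it, and write each coefficient as a sum of rational squares. So there are rational linear forms $f_j(v)$ with
$$3|v|^2+|r|^2+|v+r|^2+2\sum_jf_j(v)^2=30|v|^2.$$
We use the following classes, where $1\le p\le d$. The integers $K_2>K_1>2$ are chosen in Step 5.

| Class | Type | $\beta$ | $\ell$ |
|---|---|---|---|
| $P_p$ | shallow | $1$ | $v_p+y_p$ |
| $R_p$ | shallow | $1$ | $r_p$ |
| $N_p$ | deep | $-1$ | $v_p-y_p$ |
| $M_p$ | deep | $-1$ | $-v_p$ |
| $M_p'$ | deep | $-1$ | $-v_p-r_p$ |
| $Q_j^\pm$ | deep | $-1$ | $\pm f_j(v)$ |
| $\Gamma_1$ | deep | $-K_1$ | $0$ |
| $\Gamma_2$ | deep | $-K_2$ | $0$ |

Let $I$ contain all classes except $\Gamma_2$, and define the matrix $\mathbf E$ by $\mathbf Ez=(\ell_i(z))_{i\in I}$. Then
$$\mathbf 1^T\mathbf E=0,\qquad|\mathbf Ez|^2=30|v|^2+2|y|^2.\tag{11}$$

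Each class has $J$ nodes, indexed by $\mathbb Z_J$, where $J$ is a large multiple of three. Join nodes of equal index in the following pairs of classes: $P_pN_p$, $R_pN_p$, $R_pM_p$, $\Gamma_1\Gamma_2$, and $i\Gamma_1$ for every class $i$ with $\beta_i=-1$. Join the nodes of $\Gamma_2$ by a path. All nodes added later are high, and they receive no flow from these classes.

*Step 2: Flows between classes.* Suppose that $|z|/\rho$ is small and $F$ is large. At $P_p$, equation (2) reads $[L]_++L-h_{N_p}=h_{P_p}$. Since $h_{P_p}+h_{N_p}=2v_p$, we obtain
$$L_{P_p}=2v_p-[v_p]_+,\qquad\delta_{P_pN_p}=h_{P_p}-[v_p]_+.\tag{12}$$
At $R_p$, we have $L=(h_{R_p}+h_{N_p}+h_{M_p})/2$, which is close to $-\rho/2$. Its outflows to $N_p$ and $M_p$ are therefore
$$\tfrac12(h_{R_p}+h_{M_p}-h_{N_p})\quad\text{and}\quad\tfrac12(h_{R_p}+h_{N_p}-h_{M_p}).$$
Each class $i$ with $\beta_i=-1$ sends $(h_i-h_{\Gamma_1})/2$ to $\Gamma_1$. Class $\Gamma_1$ sends $(K_2-K_1)\rho/2$ to $\Gamma_2$, which has no outflow.

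Apart from multiples of $\rho$, the vector of net inflows on $I$ is thus
$$\mathbf Wz+\mathbf E(0,[v]_+).$$
Here $\mathbf W$ is a rational matrix, independent of $K_1$ and $K_2$, with $\mathbf 1^T\mathbf W=0$.

*Step 3: The missing coupling is symmetric.* Define $\mathbf Tz=\mathbf E(Ay,0)-\mathbf Wz$. Then $\mathbf 1^T\mathbf T=0$. We claim that $\mathbf E^T\mathbf T$ is symmetric.

Let primes denote evaluation at a second vector $z'$. An arc $(i,j)$ contributes $\ell_j'-\ell_i'$ times the linear part of its flow to the bilinear form $(\mathbf Ez')^T\mathbf Wz$. The contributions are as follows.

- An arc $(i,\Gamma_1)$ contributes $-\ell_i'\ell_i/2$.
- The arc $(P_p,N_p)$ contributes $-2y_p'(v_p+y_p)$.
- The two arcs leaving $R_p$ contribute $-r_p'r_p-\frac12(\ell_{N_p}'-\ell_{M_p}')(\ell_{N_p}-\ell_{M_p})-\frac12y_p'r_p$.

Up to symmetric terms, their sum is $-y'^T(2v+r/2)=-30y'^TA^Tv$. By (11), $(\mathbf Ez')^T\mathbf Tz$ therefore equals $30v'^TAy+30y'^TA^Tv$ plus symmetric terms. This proves the claim.

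Put $\mathbf E^+=(\mathbf E^T\mathbf E)^{-1}\mathbf E^T$ and
$$\mathbf S=\mathbf T\mathbf E^++(\mathbf T\mathbf E^+)^T-(\mathbf E^+)^T\mathbf E^T\mathbf T\mathbf E^+.$$
Then $\mathbf S$ is rational and symmetric, $\mathbf S\mathbf E=\mathbf T$, and $\mathbf S\mathbf 1=0$.

Let $D\ge2$ be a common denominator of its entries. For a large integer $c$, put $c_{ij}=\mathbf S_{ij}+c$ for distinct $i,j\in I$, and let $\lambda=c|I|$. By (11),
$$\sum_{j\ne i}c_{ij}(\ell_j-\ell_i)=(\mathbf Tz)_i-\lambda\ell_i.\tag{13}$$
Since $D$ and $D-1$ are coprime, for large $c$ each $c_{ij}$ is a finite sum of terms $b/(b+1)$ with $b\in\{1,D-1\}$. We take $J\ge D$.

*Step 4: Realizing the coupling.* We add families of $J$ high nodes, called *feeders*. All feeders in a family will have the same mass $\omega\rho$, where $\omega>0$ is rational. Divide the family into triples. Join each triple to one more high node, a *reservoir* of mass $3\omega\rho$.

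By (2), the reservoir has $L=F+\frac32\omega\rho$ and sends $\omega\rho/2$ to each of its feeders. A feeder with $L<F$ sends a total flow $\omega\rho$ to its deep and shallow neighbors, and nothing to its reservoir. Thus feeders and reservoirs both satisfy $\dot x=-x/2$, as their prescribed masses require.

For each unordered pair $\{i,j\}\subset I$ and each term $b/(b+1)$ of $c_{ij}$, add one family. Join its feeder of index $e$ to node $e$ of class $i$ and to nodes $e+1,\dots,e+b$ of class $j$. With a small rational $\eta>0$, set
$$\beta^*=\max\{\beta_i,\beta_j\}+\eta,\qquad\omega=(b+1)\beta^*-\beta_i-b\beta_j>0.$$
By (2), these feeders have $L=\beta^*\rho+(\ell_i+b\ell_j)/(b+1)$. This exceeds $h_i$ and $h_j$ when $|z|/\rho$ is small. A node of class $i$ meets one feeder of the family, and a node of class $j$ meets $b$ of them. They receive, respectively,
$$(\beta^*-\beta_i)\rho+\tfrac b{b+1}(\ell_j-\ell_i)\quad\text{and}\quad b(\beta^*-\beta_j)\rho+\tfrac b{b+1}(\ell_i-\ell_j).$$
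Together, the families supply (13). Apart from multiples of $\rho$, the net inflow on $I$ is now
$$\mathbf Wz+\mathbf E(0,[v]_+)+\mathbf Tz-\lambda\mathbf Ez=\mathbf E\left((Ay,[v]_+)-\lambda z\right),$$
as (10) requires. The inflow to $\Gamma_2$ does not depend on $z$.

*Step 5: Balancing the multiples of $\rho$.* At $z=0$, class $i$ must have net inflow $-\beta_i\rho/2$. In units of $\rho$, the requirements are as follows.

| Class | Outflow | Required inflow | Inflow so far |
|---|---|---|---|
| $\beta=1$ | $1$ | $1/2$ | a fixed multiple of $\eta$ |
| $\beta=-1$ | $(K_1-1)/2$ | $K_1/2$ | independent of $K_1,K_2$ |
| $\Gamma_1$ | $(K_2-K_1)/2$ | $K_2/2$ | independent of $K_2$ |
| $\Gamma_2$ | $0$ | $K_2/2$ | $(K_2-K_1)/2$ |

Choose $\eta$ small, then $K_1$ large, and then $K_2$ large. Every class then has a positive rational deficit $\omega_i$. Supply it by one more family of feeders of mass $\omega_i\rho$, each joined to the single node of that class with the same index.

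Now choose a rational $\kappa>0$ small enough that the comparisons between levels in Steps 2 and 4 hold for $|z|\le\kappa\rho$, and that shallow nodes then have mass at least $\rho/2$. Finally, choose a rational $F$ so large that, on this range and for $\rho\le1$, all class levels and all values of $L$ at classes and feeders lie in $(-F,F)$. All the flow formulas above are then valid.

*Step 6: Conclusion.* The deep nodes are connected through $\Gamma_1$ and $\Gamma_2$. Every other node reaches them along nondecreasing MPDPs. So the network is a three-tier hill.

Let $\hat z$ solve (4) with $|\hat z(0)|\le1$. Since $|(Ay,[v]_+)|\le|z|$, we have $|\hat z(t)|\le e^t$. By positive homogeneity, $z(t)=\kappa e^{-\lambda t}\hat z(t)$ solves (10), and $|z(t)|\le\kappa\rho(t)$ for all $t\ge0$.

The prescribed masses therefore form an NBRD trajectory. It settles, and its initial state is a rational affine function of $\hat z(0)$. Take any node of $P_1$ as the probe. Its initial mass is at least $1/2$, and by (12), $L_k(t)$ has the sign of $\hat v_1(t)$. ∎
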